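# A Counting Proof of the Outer Bound for Successive Refinement of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-stage lossy compression of an individual sequence, where a coarse and a refined reproduction, both over finite alphabets, are encoded by an information lossless encoder with at most $q$ states per stage. Merhav proved an outer bound on the rate region of this model. Up to redundancy terms, the first-stage rate is at least the Lempel–Ziv (LZ) complexity of the coarse reproduction, and the total rate is at least that complexity plus the conditional LZ complexity of the refined one. We give a short, self-contained proof of this theorem, with its original constants. The sum-rate inequality follows by permuting phrases twice and counting the results. No Kraft inequality, empirical entropy or auxiliary code is needed. For fixed alphabets and sequence length $n$, the same count bounds the sum-rate redundancy by $O((\log q+\log\log n)/\log n)$, whereas the original term is at least of order $1/\sqrt{\log n}$.

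## 1 Introduction

In *successive refinement*, a source is described in installments. The first bit-stream suffices for a coarse reproduction, and a second one, read together with the first, gives a better one. For memoryless sources, Equitz and Cover [2] determined when both stages can operate at the rate-distortion function, and Rimoldi [3] found the entire rate region.

Merhav [1] posed the problem for individual sequences, with finite-state encoders in the sense of Ziv and Lempel [4]. His main result, [1, Theorem 1], is an outer bound made of two inequalities. The one for the first stage is the converse theorem of [4]. The substance is in the one for the total rate, which involves the sum of an LZ complexity and a conditional LZ complexity [5]. These two quantities come from different parsings, and there is no exact chain rule that combines them.

The proof in [1] therefore passes through entropies. A generalized Kraft inequality and Jensen's inequality bound the total rate by the empirical entropy of $\ell$-blocks. This entropy is split by the chain rule. Each part is then compared with an LZ complexity, by realizing a Shannon code as a finite-state machine and applying to it the converse theorem of [4] or its conditional version [6]. Related work also relies on empirical entropies or types. Chain rules for LZ complexity are known asymptotically [7] and with a change of block length [8]. The Kraft inequality is sharpened in [9]. In [10], the finite-state restriction is dropped, and a two-stage converse is proved for most sequences in a type class. We know of no earlier proof of [1, Theorem 1] that avoids this detour.

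Here we count inputs directly. A lossless encoder can assign output lengths $L_1,L_2$ and a given final state to at most $2^{L_1+L_2}$ inputs, and many such inputs can be made from a given one by permuting phrases. Exchanging phrases with equal lengths and equal boundary states is an old device. It was used for joint parsings by Ziv [5], and for a single sequence by Plotnik, Weinberger and Ziv [11]; see also the account in [12] of Ziv's related counting bound for secrecy. What we add is that the two kinds of permutation can be performed one after the other, so that their numbers multiply, even though the parsings are not aligned. This product takes the place of the chain rule.

Section 2 describes the model, Section 3 recalls the two parsings, and Section 4 states and proves the outer bound.

## 2 Notation and Problem Formulation

We use the model of [1]. Logarithms are to base 2, and $x^n$ stands for $(x_1,\ldots,x_n)$. The reproduction alphabets $\hat{\mathcal X}$ and $\tilde{\mathcal X}$ have finite sizes $\beta\ge2$ and $\gamma\ge1$, and we put $M=\beta\gamma$. (The condition $\beta\ge2$ is implicit in [1], which uses (2) below.) Given a source sequence $x^n$, arbitrary distortion functions $d_1,d_2$, and levels $D_1,D_2$, let

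$$\mathcal B(x^n)=\{(\hat x^n,\tilde x^n):\ d_1(x^n,\hat x^n)\le nD_1,\ \ d_2(x^n,\tilde x^n)\le nD_2\}.$$

A pair from this set is fed to an encoder $E$. Starting from fixed states $s_1$ and $z_1$, the encoder computes

$$\begin{aligned}
u_t&=f_1(s_t,\hat x_t), & s_{t+1}&=g_1(s_t,\hat x_t),\\
v_t&=f_2(z_t,\hat x_t,\tilde x_t), & z_{t+1}&=g_2(z_t,\hat x_t,\tilde x_t),
\end{aligned}$$

where $u_t$ and $v_t$ are binary strings, possibly empty. The two output streams are the concatenations $u_1\cdots u_n$ and $v_1\cdots v_n$. We denote their lengths by $L_1$ and $L_2$.

The encoder is *information lossless* if the following hold for finite inputs:

1. The first stream and the final $s$-state determine the coarse input string.
2. The two streams and the two final states determine both input strings.

These properties persist if the encoder is started from any states that it can reach, as one sees by prefixing an input that leads there.

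Let $\mathcal E(q)$ be the class of information lossless encoders in which $s_t$ and $z_t$ each range over at most $q$ values. The region $\mathcal R_q(x^n)$ consists of all $(R_1,R_2)$ such that

$$nR_1\ge L_1,\qquad n(R_1+R_2)\ge L_1+L_2$$

for some $E\in\mathcal E(q)$ and some $(\hat x^n,\tilde x^n)\in\mathcal B(x^n)$.

## 3 Background

Incremental parsing [4] scans a string from left to right and closes a phrase as soon as it differs from all earlier phrases. The phrases are thus distinct, except that the last one may be incomplete and repeat an earlier one. We count the last phrase in either case. Leaving it out could only lower the complexities defined below, so the outer bound holds under that convention too.

Let $c$ be the number of phrases in the parsing of $\hat x^n$ alone. Let $m$ be the number of phrases in the *joint* parsing, that is, the parsing of the string of pairs $(\hat x_1,\tilde x_1),\ldots,(\hat x_n,\tilde x_n)$. Group the joint phrases by their $\hat x$-components, and let $c_1,c_2,\ldots$ be the sizes of the groups, so that $\sum_l c_l=m$. The LZ complexity and the conditional LZ complexity are

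$$\rho_{\rm LZ}(\hat x^n)=\frac{c\log c}{n},\qquad
\rho_{\rm LZ}(\tilde x^n|\hat x^n)=\frac1n\sum_l c_l\log c_l .$$

For example, $\hat x^6=000101$ is parsed alone as $0\,|\,00\,|\,1\,|\,01$. Jointly with $\tilde x^6=010011$, it is cut as $0\,|\,0\,|\,01\,|\,01$, with $c_1=c_2=2$. Neither parsing refines the other.

Consider the parsing of a string of length $n$ over $A\ge2$ letters, and let $k$ be a positive integer. At most $1+A+\cdots+A^{k-1}\le A^k$ phrases are shorter than $k$, where the $1$ allows for the last phrase. At most $n/k$ phrases have length $k$ or more. Hence

$$c\le\beta^k+\frac nk,\qquad m\le M^k+\frac nk. \tag{1}$$

Taking $k=\lfloor\log_A(n/\log^2n)\rfloor$ for large $n$ gives $m=O(n/\log n)$, as well as the familiar bound [13], [4]

$$c\le n\eta_n,\qquad \eta_n=\frac{\log\beta}{(1-\epsilon_n)\log n},\qquad \epsilon_n\to0. \tag{2}$$

Below, $\epsilon_n$ may be any sequence for which (2) is valid, in particular the one used in [1]. If the denominator vanishes, we read $\eta_n$ as $+\infty$.

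## 4 The Outer Bound

The redundancy terms of [1] are

$$\Delta_1(q,n)=\eta_n\log(4q^2)+\frac{q^2\log(4q^2)}{n},$$

$$\Delta_2(q,n)=\min_{\ell\text{ divides }n}\left\{\delta_n(\ell)+\delta_n'(\ell)+\frac1\ell\log\left[q^4\left(1+\log\left(1+\frac{M^\ell}{q^4}\right)\right)\right]\right\},$$

where

$$\delta_n(\ell)=\left(\eta_n+\frac{\beta^{2\ell}}{n}\right)\log(4\beta^{2\ell})+\frac1\ell,\qquad
\delta_n'(\ell)=\left(\eta_n+\frac{M^{2\ell}}{n}\right)\log(4M^{2\ell})+\frac1\ell .$$

(The definition of $\delta_n'$ in [1] could also be read with $\log M$ in place of $\log\beta$ inside $\eta_n$. That enlarges $\Delta_2$, so it is covered as well.) Let $\mathcal R_{\rm LZ}(\hat x^n,\tilde x^n)$ be the set of all $(R_1,R_2)$ with

$$\begin{aligned}
R_1&\ge\rho_{\rm LZ}(\hat x^n)-\Delta_1(q,n),\\
R_1+R_2&\ge\rho_{\rm LZ}(\hat x^n)+\rho_{\rm LZ}(\tilde x^n|\hat x^n)-\Delta_2(q,n).
\end{aligned}$$

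Our count produces a simpler redundancy term, namely

$$\Gamma(q)=\log\binom nc+(c+m)\log(eq^4).$$

**Theorem 1.** *In the model of Section 2, let $n$ and $q$ be positive integers.*

*(a) For every $E\in\mathcal E(q)$ and every input $(\hat x^n,\tilde x^n)$,*

$$L_1+L_2\ge n\rho_{\rm LZ}(\hat x^n)+n\rho_{\rm LZ}(\tilde x^n|\hat x^n)-\Gamma(q), \tag{3}$$

$$L_1\ge n\rho_{\rm LZ}(\hat x^n)-c\log(4q^2). \tag{4}$$

*(b) For every such encoder and input, $(L_1/n,L_2/n)\in\mathcal R_{\rm LZ}(\hat x^n,\tilde x^n)$. Consequently, for every $x^n$,*

$$\mathcal R_q(x^n)\subseteq\bigcup_{(\hat x^n,\tilde x^n)\in\mathcal B(x^n)}\mathcal R_{\rm LZ}(\hat x^n,\tilde x^n).$$

**Discussion.**

1. The inclusion in part (b) is [1, Theorem 1]. The block length $\ell$ plays no role in part (a). It enters only at the end of the proof, where we check our constants against those of [1].

2. For fixed alphabets, $c$ and $m$ are $O(n/\log n)$. Since $\binom nc\le(en/c)^c$, we have
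$$\frac{\Gamma(q)}n=O\left(\frac{\log q+\log\log n}{\log n}\right),$$
uniformly over the inputs. By comparison, $\delta_n(\ell)+\delta_n'(\ell)\ge4\ell\eta_n+2/\ell\ge\sqrt{32\eta_n}$, so $\Delta_2$ is at least of order $1/\sqrt{\log n}$. Inequality (3) also needs no suitable divisor of $n$, whereas $\Delta_2(q,n)\ge2$ whenever $n$ is prime.

3. Since losslessness persists from reachable states, part (b) applies to each $k$-block of a longer input. Summing over the blocks gives the blockwise bound from which [1] derives its converse for infinite sequences.

*Proof of Theorem 1.*

**The sum rate.** Call $(s_t,z_t)$ the state of the encoder; it takes at most $q^2$ values. Let $\mathcal T$ be the set of input pairs of length $n$ that give the same output lengths $L_1,L_2$ and the same final state as $(\hat x^n,\tilde x^n)$. By losslessness, a member of $\mathcal T$ is determined by its two output streams. Hence

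$$|\mathcal T|\le2^{L_1+L_2}. \tag{5}$$

To bound $|\mathcal T|$ from below we use two observations.

(A) Cut a member of $\mathcal T$ into segments, and *mark* each segment with the states in which the encoder enters and leaves it. There are at most $q^4$ possible marks. A permutation of the segments that leaves the sequence of marks unchanged gives a member of $\mathcal T$. Indeed, by induction from left to right, every segment is entered in the same state as before, so it emits the same bits and is left in the same state.

(B) Let a finite group $G$ permute the entries of a list. If at most $N$ different lists can result, then at least $|G|/N$ elements of $G$ leave the list unchanged. This is the orbit–stabilizer formula.

*First permutation.* Cut $(\hat x^n,\tilde x^n)$ into its $m$ joint phrases. The permutations that move phrases only among places with the same $\hat x$-component form a group of order $\prod_l c_l!$, and they do not change $\hat x^n$. There are at most $q^{4m}$ sequences of marks. By (B), at least

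$$\frac{\prod_l c_l!}{q^{4m}}$$

of these permutations preserve the marks. By (A), each such permutation $\sigma$ gives a pair $(\hat x^n,\tilde x^n_\sigma)\in\mathcal T$.

*Second permutation.* Fix such a $\sigma$. Cut the pair $(\hat x^n,\tilde x^n_\sigma)$ afresh, this time into $c$ segments, at the phrase boundaries of $\hat x^n$ parsed alone. Mark the segments according to the run of the encoder on this pair, and list the length and the mark of each. The lengths are positive and sum to $n$, so this list has at most $\binom{n-1}{c-1}q^{4c}\le\binom nc q^{4c}$ rearrangements. By (B), at least

$$\frac{c!}{\binom nc\,q^{4c}}$$

permutations $\pi$ of the segments preserve both lengths and marks. By (A), each of them, applied to both components together, gives a member of $\mathcal T$.

*Undoing the permutations.* A member of $\mathcal T$ arises from at most four pairs $(\sigma,\pi)$. Since $\pi$ preserves lengths, the cut points remain those of $\hat x^n$, whatever $\sigma$ is. The first component therefore shows which phrase of $\hat x^n$ occupies each place. These phrases are distinct apart from at most one repetition, which leaves at most two choices of $\pi$. Undoing $\pi$ recovers $(\hat x^n,\tilde x^n_\sigma)$. Since $\sigma$ also preserves lengths, the same reasoning applied to the joint phrases leaves at most two choices of $\sigma$. We conclude that

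$$|\mathcal T|\ \ge\ \frac{c!\,\prod_l c_l!}{4\binom nc\,q^{4(c+m)}}. \tag{6}$$

For $j\ge1$, two terms of the power series of $e^j$ equal $j^j/j!$, so $j!\ge2(j/e)^j$. The numerator in (6) is thus at least $4(c/e)^c\prod_l(c_l/e)^{c_l}$, and

$$\log|\mathcal T|\ge c\log c+\sum_l c_l\log c_l-\Gamma(q). \tag{7}$$

Together with (5), this proves (3).

**The first stage.** This is the argument of Ziv and Lempel [4], included for completeness. By losslessness, a phrase of $\hat x^n$ is determined by its first-stage output and its two boundary $s$-states. So at most $q^2(2^k-1)+1\le q^22^k$ of the $c$ phrases emit fewer than $k$ bits. If $c<q^2$, then (4) is trivial. Otherwise write $\log(c/q^2)=K+\theta$, with $K\ge0$ an integer and $0\le\theta<1$. Then

$$L_1\ge\sum_{k=1}^K(c-q^22^k)\ge Kc-q^22^{K+1}=c\left(\log\frac{c}{q^2}-\theta-2^{1-\theta}\right).$$

The convex function $\theta+2^{1-\theta}$ equals $2$ at both ends of $[0,1]$, so it is at most $2$ there. This proves (4).

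**The constants of [1].** By (2), $c\log(4q^2)\le n\Delta_1(q,n)$, so (4) gives the first inequality required in (b).

For the second, let $\ell$ attain the minimum in $\Delta_2$. Using $n\eta_n\ge c$ and dropping nonnegative terms,

$$n\Delta_2(q,n)\ge c\log(4\beta^{2\ell})+(c+M^{2\ell})\log(4M^{2\ell})+\frac n\ell(2+4\log q). \tag{8}$$

The binomial theorem gives $\binom nc(2\ell)^{-c}\le(1+\frac1{2\ell})^n\le e^{n/(2\ell)}$, and (1) gives $m\le M^{2\ell}+n/(2\ell)$. Therefore, for every $r\ge1$,

$$\Gamma(r)\le c\log(2\ell)+(c+M^{2\ell})\log(er^4)+\frac n\ell(\log e+2\log r). \tag{9}$$

If $q^2\le M^\ell$, take $r=q$. Each of the three terms in (9) is at most the corresponding term in (8). Hence $\Gamma(q)\le n\Delta_2(q,n)$, and (3) gives the required inequality.

If $q^2>M^\ell$, take $r=1$. Since now $(4/\ell)\log q\ge\log M$, the same comparison gives

$$n\Delta_2(q,n)\ge\Gamma(1)+n\log M.$$

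The derivation of (7) did not use losslessness. We may therefore apply it to the one-state machine with empty outputs, for which $|\mathcal T|=M^n$, and obtain

$$\Gamma(1)+n\log M\ge n\rho_{\rm LZ}(\hat x^n)+n\rho_{\rm LZ}(\tilde x^n|\hat x^n).$$

In this case the required lower bound on $L_1+L_2$ is at most zero, and it holds trivially.

Thus $(L_1/n,L_2/n)\in\mathcal R_{\rm LZ}(\hat x^n,\tilde x^n)$ in both cases. The inclusion in (b) now follows from the definition of $\mathcal R_q(x^n)$. $\blacksquare$
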